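\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\cok}{cok}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Sur}{Sur}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Sharp thresholds for polynomial cokernels with symmetry]{Sharp thresholds for polynomial cokernels of symmetric and alternating random matrices over the $p$-adic integers}
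\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a prime $p$ and a nonconstant monic polynomial $P\in\Z_p[t]$. We prove that the cokernel of $P(A(n))$, modulo each fixed power of $p$, is asymptotically distributed as in the Haar model for all $\alpha_n$-balanced symmetric (resp.\ alternating) matrices $A(n)$ if and only if
$$\kappa n\alpha_n-\log n-\nu\log\log n\to\infty.$$
Here $\kappa$ is the least size of a matrix $B$ over $\F_p$ with $B^{\top}=B$ (resp.\ $B^{\top}=-B$) and $\det P(B)=0$, and $\nu$ is the largest number of bridges in the graph of such a matrix of size $\kappa$. The case $P=t$ sharpens a theorem of Jung, Lee and Yu. For other polynomials the threshold can lie below $\frac{\log n}{n}$ and depend on the arithmetic of $p$. For example, for alternating matrices the threshold for $\cok(A(n)-I)$ to follow the Cohen--Lenstra distribution is $\frac{\log n+\log\log n}{2n}$ if $p\equiv1\pmod 4$ and $\frac{\log n+2\log\log n}{3n}$ if $p\equiv 3\pmod 4$.
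\end{abstract}
\maketitle

\section{Introduction}\label{Sec1}

Fix a prime $p$. Let $\MM_n$ stand for either the symmetric or the alternating $n\times n$ matrices, and put $\eps=1$ in the first case and $\eps=-1$ in the second. For $\alpha\in(0,1/2]$, a random element of $\Z_p$ or $\Z/p^m\Z$ is called \emph{$\alpha$-balanced} when no residue class modulo $p$ has probability greater than $1-\alpha$. A random matrix in $\MM_n(\Z_p)$ is called $\alpha$-balanced when its entries $A_{ij}$ with $i\le j$ (with $i<j$ if $\eps=-1$) are independent and $\alpha$-balanced. Their laws may differ from one another.

Let $P\in\Z_p[t]$ be monic and nonconstant, with reduction $\overline P\in\F_p[t]$. The cokernel of $P(A)$ is a $\Z_p[t]$-module on which $t$ acts as $A$. We call a sequence of random matrices $A(n)\in\MM_n(\Z_p)$ \emph{$P$-universal} if, for each fixed $m\ge1$, the total variation distance between the law of the module
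$$\cok(P(A(n)))\otimes\Z/p^m\Z$$
and the corresponding law for a Haar random matrix in $\MM_n(\Z_p)$ tends to $0$. In that case the probabilities $\bP(\cok(P(A(n)))\cong H)$, for finite modules $H$, agree asymptotically with those of the Haar model.

We begin with two known results. Universality for $P=t$ and constant $\alpha$ is due to Wood \cite{Woo17} in the symmetric case and to Nguyen and Wood \cite{NW25} in the alternating case. Building on \cite{Lee25}, Jung, Lee and Yu found the first-order threshold.

\begin{thm}\label{thm_JLY}
(\cite[Theorem 1.5 and Section 5]{JLY26}) Let $\alpha_n=\frac{c\log n}{n}$. If $c>1$, then the cokernels of $\alpha_n$-balanced matrices in $\MM_n(\Z_p)$ have the same limiting distribution as in the Haar model (along each parity of $n$ if $\eps=-1$). This is false for $c=1$.
\end{thm}

The same authors ask for the thresholds of other universality theorems, including the theorem of Cheong and Yu \cite{CY23} on polynomial cokernels. For matrices without symmetry, Shen proved the following.

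\begin{thm}\label{thm_Shen}
(\cite[Theorem 1.4]{She26b}) Suppose that all $n^2$ entries of $A(n)$ are independent and $\alpha_n$-balanced, and that $n\alpha_n-\log n\to\infty$. Then, for each finite $\Z_p[t]/(P)$-module $H$, the probability $\bP(\cok(P(A(n)))\cong H)$ has the same limit as for Haar random matrices without symmetry.
\end{thm}

For the same model over $\F_p$, Shen \cite[Conjecture 1.4]{She26a} conjectured that $dn\alpha_n-\log n\to\infty$ suffices, where $d$ is the least degree of an irreducible factor of $\overline P$. He showed by a block diagonal example that this condition is necessary.

We determine exactly how far Theorem \ref{thm_JLY} extends for symmetric and alternating matrices. For these classes the analogue of Shen's condition is not sufficient in general, and for alternating matrices it is not necessary in general either.

Call a matrix $B$ over $\F_p$ \emph{$\eps$-symmetric} if $B^\top=\eps B$. When $p=2$ this allows a nonzero diagonal for both values of $\eps$. The \emph{graph} of $B$ has an edge $ij$ whenever $i\ne j$ and $B_{ij}\neq0$, and a \emph{bridge} is an edge lying on no cycle. Define
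\begin{align*}
\kappa&:=\text{the least size of an $\eps$-symmetric matrix $B$ over $\F_p$ with $\det\overline P(B)=0$},\\
\nu&:=\text{the largest number of bridges in the graph of such a matrix of size $\kappa$}.
\end{align*}
Thus $0\le\nu\le\kappa-1$. Our main result is the following.

\begin{thm}\label{main}
Let $p$ be a prime, let $P\in\Z_p[t]$ be monic and nonconstant, and let $\alpha_n\in(0,1/2]$. In both the symmetric and the alternating case, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every sequence of $\alpha_n$-balanced random matrices $A(n)\in\MM_n(\Z_p)$ is $P$-universal.
\item $\kappa n\alpha_n-\log n-\nu\log\log n\to\infty$.
\end{enumerate}
\end{thm}

For $P=t$, condition (ii) reads $n\alpha_n-\log n\to\infty$. The next proposition gives $\kappa$ in all cases and $\nu$ in many. For a monic irreducible $\pi\in\F_p[t]$, let $\pi^*$ be the monic associate of $\pi(\eps t)$, and let $\tilde\pi$ be the monic least common multiple of $\pi$ and $\pi^*$.

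\begin{prop}\label{prop_values}
\begin{enumerate}[label=(\alph*)]
\item The number $\kappa$ is the minimum, over the monic irreducible factors $\pi$ of $\overline P$, of
$$\kappa(\pi):=\begin{cases}
\deg\tilde\pi+1&\text{if $\eps=-1$ and $\tilde\pi(0)$ is not a square in $\F_p$},\\
\deg\tilde\pi&\text{otherwise.}\end{cases}$$
\item We have $\nu=\kappa-1$ if $p=2$, and also if $\eps=1$ and $p$ is sufficiently large in terms of $\kappa$.
\item If $\eps=-1$, $p=3$ and $P=t^4+2t^2+2$, then $(\kappa,\nu)=(5,2)$.
\end{enumerate}
\end{prop}

In the remaining cases $\nu$ is given by a finite computation, and we do not have a closed formula. The dependence on $p$ is already visible for linear polynomials.

\begin{cor}\label{cor_CL}
Let $p$ be odd and $\alpha_n\in(0,1/2]$. The formula
$$\lim_{n\to\infty}\bP(\cok(A(n)-I)\cong H)=\frac1{|\Aut(H)|}\prod_{i=1}^\infty(1-p^{-i})$$
holds for all finite abelian $p$-groups $H$ and all sequences of $\alpha_n$-balanced alternating matrices over $\Z_p$ if and only if
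$$\begin{cases}
2n\alpha_n-\log n-\log\log n\to\infty&\text{when }p\equiv1\pmod4,\\
3n\alpha_n-\log n-2\log\log n\to\infty&\text{when }p\equiv3\pmod4.
\end{cases}$$
\end{cor}

\begin{rmk}
When $\nu=\kappa-1$, condition (ii) is the Erd\H{o}s--R\'enyi threshold \cite{ERe60} for the disappearance of tree components with $\kappa$ vertices from $G(n,\alpha_n)$. Theorem \ref{main} concerns the whole class of balanced matrices. It does not say that each individual ensemble fails to be universal below the threshold.
\end{rmk}

Our proof starts from the Fourier expansion of Hom-moments in \cite{JLY26}. There the error terms are bounded in absolute value, which costs at least a quantity of order $ne^{-n\alpha_n}$. This diverges at our threshold when $\kappa\ge2$. We instead sum exactly over the cosets of each maximal isotropic subgroup, so that the error is bounded by a number of sparse solutions of a linear system. We also discard a rare event before taking moments, as is done for bipartite graphs in \cite{Sin26}, and we make no claim about the unconditional moments.

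The main task is to exclude sparse eigenvectors of an arbitrary deterministic matrix perturbed along a sparse random graph. As in the work of Costello and Vu \cite{CV08} on the rank of random graphs, vertices of small degree are responsible for them. Since the deterministic matrix may be dense, an eigenvector need not be confined to one small component. We show that, after a small random set of coordinates is ignored, it suffices to consider vectors with $\kappa$ nonzero coordinates. This step borrows from the pinning method \cite{CEGHR23} and from the minimal fragments of Park and Pham \cite{PP24}, and it rests on a bound for intersecting families \cite{Fri08}. A decomposition by the sunflower method \cite{ERa60} then shows that the random edges inside such a vector are typically bridges, which gives the coefficient $\nu$.

Section \ref{Sec2} reduces the implication (ii)$\Rightarrow$(i) to a statement about conditional moments. Section \ref{Sec3} evaluates these moments, assuming a bound on sparse solutions which is proved in Section \ref{Sec4}. Section \ref{Sec5} constructs the examples that give (i)$\Rightarrow$(ii). Section \ref{Sec6} proves Proposition \ref{prop_values} and Corollary \ref{cor_CL}.

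\section{The moment}\label{Sec2}

\subsection{Setting}\label{Sub21}
In Sections \ref{Sec2}--\ref{Sec4} we assume (ii) and use the following conventions.
\begin{itemize}
\item Vectors are rows, $[n]=\{1,\dots,n\}$, and the \emph{weight} $|v|$ is the size of $\supp v$. Vectors are \emph{disjoint} if their supports are. The random set $I_\delta$ contains each element of $I$ independently with probability $\delta$. We write whp for ``with probability tending to $1$''. Implied constants may depend on $p,P,m$, the finite modules considered and the constant $\gamma$ below.
\item If $\eps=-1$, we replace $P$ by the monic polynomial $\pm P(t)P(-t)$. This can only strengthen (i). It preserves $\kappa$ and $\nu$, because $\det\overline P(-B)=\det\overline P(B)$ when $B^\top=-B$. So we may assume that $P(\eps t)=\pm P(t)$.
\item Fix $m\ge1$. Put $R:=(\Z/p^m\Z)[t]/(P)$ and $X(A):=\cok(P(A))\otimes\Z/p^m\Z\cong R^n/(A-t)R^n$.
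\item Put $T:=\min\{n\alpha_n,\ \kappa^{-1}\log n+\log\log n\}$ and $\alpha:=T/n$. An $\alpha_n$-balanced matrix is $\alpha$-balanced, and
\begin{equation}\label{eq_T}
T=\kappa^{-1}\log n+O(\log\log n),\qquad nT^\nu e^{-\kappa T}\to0.
\end{equation}
\item Put $\eta:=1/(12\kappa)$, $\zeta:=1/(24\kappa^2)$ and $\Delta:=12/\zeta$.
\end{itemize}

Every $\alpha$-balanced law on $\Z/p^m\Z$ is a mixture of laws of variables $a+c\xi$, where $c$ is a unit and $\xi$ is Bernoulli with mean $\alpha$; see the proof of \cite[Lemma 4.1]{JLY26}. (At most one balance constraint is tight, so an extreme law has exactly two atoms.) After conditioning on the diagonal and on the mixing variables, the reduction of $A(n)$ modulo $p^m$ becomes
\begin{equation}\label{eq_model}
A=D+N_\Gamma,\qquad \Gamma\sim G(n,\alpha).
\end{equation}
Here $D\in\MM_n(\Z/p^m\Z)$ is deterministic, and $(N_\Gamma)_{ij}$ equals $c_{ij}$ if $ij$ is an edge of $\Gamma$ and $0$ otherwise, for deterministic units $c_{ij}=\eps c_{ji}$. If $\eps=1$, we assume that the diagonal entries of $D$ are not all congruent modulo $p$. This excludes an event of probability at most $(1-\alpha)^{n-1}=o(1)$.

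\emph{Mark} each edge of $\Gamma$ independently with probability $\eta$, and let $Y$ be the set of vertices with at most $\Delta$ marked edges. Let $\mc R$ be the event that $|Y|\le n^{1-\zeta}$ and that every vertex has at most $\log^2n$ marked edges. Since $\bE|Y|=n^{1-2\zeta+o(1)}$, Markov's inequality and the Chernoff bound show that $\mc R$ holds whp.

Let $\mc F$ be the $\sigma$-algebra generated by the marked edges and all edges meeting $Y$. Given $\mc F$, the unmarked pairs of vertices outside $Y$ are edges independently with probability
$$\alpha':=\frac{(1-\eta)\alpha}{1-\eta\alpha}\in[(1-\eta)\alpha,\alpha].$$

\subsection{Conditional moments}
For a finite $R$-module $G$, let $\mu(G)$ be the number of biadditive maps $\beta:G\times G\to\Q/\Z$ that satisfy $\beta(tg,g)=0$ for all $g$ and are alternating if $\eps=1$, symmetric if $\eps=-1$.

\begin{thm}\label{thm_moment}
Assume \eqref{eq_T}. For every sequence of models \eqref{eq_model} and every finite $R$-module $G$,
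$$\bE(\#\Sur_R(X(A),G)\mid\mc F)\to\mu(G)\quad\text{in probability}.$$
\end{thm}

We will deduce this from the following estimate.

\begin{thm}\label{thm_sparse}
Assume \eqref{eq_T}. Let $M$ be a finite $R$-module and let $\gamma>0$ be sufficiently small in terms of $|M|$. For every sequence of models \eqref{eq_model} and of deterministic vectors $b\in M^n$,
$$\bE\big(\#\{v\in M^n: 0<|v|\le\gamma n,\ vA-tv=b\}\mid\mc F\big)\to0\quad\text{in probability}.$$
\end{thm}

\subsection{From moments to distributions}
For a monic irreducible factor $\pi$ of $\overline P$, put $k_\pi:=\F_p[t]/(\pi)$, $q_\pi:=|k_\pi|$ and $r_\pi(X):=\dim_{k_\pi}(X\otimes_Rk_\pi)$. Put $\chi_\pi:=1$ if $\eps=-1$ and $\pi=t$, and $\chi_\pi:=0$ otherwise.

Fix the parity of $n$. Call a finite $R$-module $X$ \emph{allowed} if $r_\pi(X)=r_{\pi^*}(X)$ for all $\pi$, and $r_\pi(X)\equiv n\pmod2$ when $\chi_\pi=1$. The number $r_\pi(X(A))$ is the corank of $A-\lambda$ over $k_\pi$, where $\lambda$ is a root of $\pi$. Since $(A-\lambda)^\top=\eps(A-\eps\lambda)$ and alternating matrices have even rank, $X(A)$ is allowed.

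The next lemma adapts the use of entire functions in \cite{Woo17} and of parity in \cite{NW25}.

\begin{lem}\label{lem_momprob}
There is at most one law on allowed modules with $\bE\#\Sur_R(X,G)=\mu(G)$ for all $G$. If the moments of a sequence of random allowed modules converge to $\mu$, then this law exists and the sequence converges to it in total variation. The law satisfies
\begin{equation}\label{eq_tail}
\bP(r_\pi(X)\ge j)\le4q_\pi^{-j(j-1)/2}\qquad(j\ge0).
\end{equation}
\end{lem}

\begin{proof}
We first bound $\mu$. Products over $\pi$ will run over one representative of each set $\{\pi,\pi^*\}$. Put $E=\prod_\pi k_\pi^{j_\pi}$. Polarizing $\beta(tg,g)=0$ gives $\beta(tg,g')=\eps\beta(g,tg')$. Hence the factors of $E$ are mutually orthogonal, and $\beta$ vanishes on $k_\pi^j$ if $\pi\ne\pi^*$.

If $\pi=\pi^*$, then on $k_\pi^j$ we can write $\beta=\frac1p\Tr\beta_0$, where $\beta_0$ is sesquilinear for the automorphism $t\mapsto\eps t$ of $k_\pi$. If this automorphism is nontrivial, then $\beta_0$ is Hermitian. If it is trivial and $\chi_\pi=0$, then $\Tr(a^2\beta_0(g,g))=0$ for all $a$ (when $\eps=1$) or $\Tr(a^2t\beta_0(g,g))=0$ for all $a$ (when $\eps=-1$). Squares span $k_\pi$, so $\beta_0$ is alternating. If $\chi_\pi=1$, then $\beta_0$ is symmetric. In every case
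$$\mu(k_\pi^j)\le q_\pi^{(j^2+\chi_\pi j)/2}.$$
As $|\mathrm{GL}_j(k_\pi)|\ge q_\pi^{j^2}/4$, Markov's inequality gives \eqref{eq_tail}. For a form on $G\oplus E$, the restriction to $G\times E$ is an $R$-linear map from $G$ to $\prod k_{\pi^*}^{j_\pi}$. Thus, for allowed $G$,
\begin{equation}\label{eq_mubound}
\mu(G\oplus E)\le\mu(G)\prod_\pi q_\pi^{j_\pi r_\pi(G)+(j_\pi^2+\chi_\pi j_\pi)/2}.
\end{equation}

Now let $X$ be a random allowed module with moments $\mu$. Fix an allowed $G$ and put $z_\pi:=q_\pi^{r_\pi(X)-r_\pi(G)}$. By Nakayama's lemma,
$$\#\Sur(X,G\oplus E)=\#\Sur(X,G)\prod_\pi q_\pi^{j_\pi r_\pi(G)}\prod_{0\le i<j_\pi}(z_\pi-q_\pi^i).$$
We have $z^a=\sum_{j\le a}\binom aj_q\prod_{i<j}(z-q^i)$ and $\binom aj_q\le4q^{j(a-j)}$. So $\mu$ determines the numbers $\bE(\#\Sur(X,G)\prod z_\pi^{a_\pi})$. By \eqref{eq_mubound} and the identity $j(a-j)+j^2/2=a^2/2-(a-j)^2/2$, they are $O(\prod q_\pi^{(a_\pi^2+\chi_\pi a_\pi)/2})$.

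Put $\Psi_\pi(z):=\prod_{i\ge1}(1-q_\pi^{-(1+\chi_\pi)i}z)$. Its coefficient of $z^a$ has absolute value at most $4q_\pi^{-(1+\chi_\pi)a(a+1)/2}$. We may therefore compute $\bE(\#\Sur(X,G)\prod\Psi_\pi(z_\pi))$ term by term. If $X$ surjects onto $G$, then $r_\pi(X)-r_\pi(G)$ is a nonnegative multiple of $1+\chi_\pi$, so $\Psi_\pi(z_\pi)\ne0$ exactly when $z_\pi=1$. It follows that $\mu$ determines
$$\sum_{H:\ r_\pi(H)=r_\pi(G)\text{ for all }\pi}\bP(X\cong H)\,\#\Sur(H,G).$$
Only finitely many modules have given ranks, and the matrix $(\#\Sur(H,G))$ is triangular with nonzero diagonal when they are ordered by size. This proves uniqueness.

Finally, convergence of the moments makes the ranks tight, and hence the modules tight. Since $\#\Hom(X,G)^2=\#\Hom(X,G^2)$, it also gives uniform integrability. So every subsequential limit has moments $\mu$.
\end{proof}

\begin{proof}[Proof of (ii)$\Rightarrow$(i) in Theorem \ref{main}]
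Fix the parity of $n$, and realize a sequence of models \eqref{eq_model} on one probability space. By Theorem \ref{thm_moment}, every subsequence has a further subsequence along which all conditional moments converge almost surely. By Lemma \ref{lem_momprob} and bounded convergence, $X(A)$ converges to the law of that lemma. This holds for every choice of $D$ and $(c_{ij})$, so it holds uniformly in them and passes to mixtures. All $\alpha_n$-balanced sequences therefore have the same limit, and the Haar model is one of them.
\end{proof}

\section{Main term of the moments}\label{Sec3}

Here we deduce Theorem \ref{thm_moment} from Theorem \ref{thm_sparse}. Assume $G\ne0$. Let $\widehat G:=\Hom(G,\Q/\Z)$, write $g\cdot h$ for evaluation, and define $th$ by $g\cdot th=tg\cdot h$. Make $V:=G\times\widehat G$ an $R$-module by $t(g,h):=(tg,\eps th)$, and give it the perfect pairing
$$\langle(g,h),(g',h')\rangle:=g\cdot h'+\eps\,g'\cdot h.$$
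An isotropic subgroup has order at most $|G|$, and we call it \emph{Lagrangian} if equality holds.

The set $\Hom_R(X(A),G)$ consists of the $g\in G^n$ with $gA=tg$. With $\ee(x):=e^{2\pi ix}$ and $s_i=(g_i,h_i)$, Fourier inversion gives
\begin{equation}\label{eq_fourier}
\#\Hom_R(X(A),G)=\frac1{|G|^n}\sum_{s\in V^n}\ee(Q(s)),\qquad Q(s):=\sum_{i,j}A_{ij}\,g_i\cdot h_j-\sum_jtg_j\cdot h_j.
\end{equation}
Equivalently, $Q(s)=\sum_{i<j}A_{ij}\langle s_i,s_j\rangle+\sum_jf_j(s_j)$, where $f_j(g,h):=(D_{jj}-t)g\cdot h$. If $W$ is Lagrangian, then
\begin{equation}\label{eq_polar}
f_j(w+w')-f_j(w)-f_j(w')=-\langle tw,w'\rangle\qquad(w,w'\in W).
\end{equation}
Since $W=W^\perp$, the function $f_j$ is additive on $W$ if and only if $tW\subseteq W$.

Call a Lagrangian \emph{admissible} if every $f_j$ vanishes on it. The following count is the module version of \cite[Proposition 3.4]{JLY26}.

\begin{lem}\label{lem_count}
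The number of admissible Lagrangians is $\sum_H\mu(H)$, where $H$ runs over the submodules of $G$.
\end{lem}

\begin{proof}
Let $W$ be Lagrangian, with projection $H$ to $G$. Isotropy and a comparison of orders give $W\cap(0\times\widehat G)=0\times H^\perp$. Hence
$$W=\{(g',h'):g'\in H,\ g\cdot h'=\beta(g,g')\text{ for all }g\in H\}$$
for a unique biadditive $\beta$ on $H$ with $\beta(g,g')=-\eps\beta(g',g)$. Every such pair $(H,\beta)$ gives a Lagrangian.

By our assumption on the diagonal of $D$, admissibility means that $tg\cdot h=0$ on $W$ and, if $\eps=1$, also $g\cdot h=0$ on $W$. It forces $H$ to be a submodule, by \eqref{eq_polar}. For a submodule $H$, these are exactly the conditions defining $\mu(H)$.
\end{proof}

Fix a small $\gamma>0$. The number of vectors in $V^n$ of weight at most $2\gamma n$ is at most $e^{\gamma'n}$, where $\gamma'\to0$ as $\gamma\to0$. Say that $s\in V^n$ is \emph{near} $W$ if at most $\gamma n$ of its coordinates lie outside $W$. Put
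$$F_W:=\frac1{|G|^n}\sum_{s\text{ near }W}\ee(Q(s)).$$
The next step follows the treatment of frequent values in \cite[Section 4.3]{JLY26}.

\begin{prop}\label{prop_far}
If $\gamma$ is sufficiently small, then $\bE(\#\Hom_R(X(A),G)-\sum_WF_W\mid\mc F)=o(1)$ uniformly on $\mc R$, where $W$ runs over all Lagrangians.
\end{prop}

\begin{proof}
Let $\ell(s)$ be the number of Lagrangians that $s$ is near. The difference equals $|G|^{-n}\sum_s(1-\ell(s))\ee(Q(s))$. Let $\Pi(s)$ be the set of values taken by at least $\gamma n/|V|$ coordinates of $s$.

If $\Pi(s)$ is not isotropic, then $\langle s_i,s_j\rangle\ne0$ for $\Theta(n^2)$ pairs. On $\mc R$, only $o(n^2)$ pairs are determined by $\mc F$. Each of the others contributes to $|\bE(\ee(Q(s))\mid\mc F)|$ a factor $|1-\alpha'+\alpha'z|$, where $z\ne1$ is a $p^m$-th root of unity. The product is at most $e^{-cn\log n}$ for some $c>0$, so these $s$ contribute $o(1)$.

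Suppose that $\Pi(s)$ is isotropic and $\ell(s)\ne1$. If $\ell(s)=0$, then $|\Pi(s)|<|G|$, since otherwise $\Pi(s)$ would be a Lagrangian that $s$ is near. If $\ell(s)\ge2$, consider the intersection of two such Lagrangians. In both cases all but $2\gamma n$ coordinates lie in a set of size at most $|G|-1$. There are $O(e^{\gamma'n}(|G|-1)^n)=o(|G|^n)$ such $s$.
\end{proof}

\begin{prop}\label{prop_near}
If $\gamma$ is sufficiently small, then $\bE(F_W\mid\mc F)$ converges in probability to $1$ when $W$ is admissible, and to $0$ for every other Lagrangian $W$.
\end{prop}

\begin{proof}
For $s\in V^n$ and $w\in W^n$, expanding \eqref{eq_fourier} gives
$$Q(s+w)=Q(s)+\sum_j\big(\langle(sA-ts)_j,w_j\rangle+f_j(w_j)\big).$$
The coset $s+W^n$ therefore contributes
\begin{equation}\label{eq_coset}
\ee(Q(s))\prod_{j=1}^n\frac1{|W|}\sum_{w\in W}\ee\big(\langle(sA-ts)_j,w\rangle+f_j(w)\big),
\end{equation}
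and $F_W$ is the sum of \eqref{eq_coset} over the classes $v\in(V/W)^n$ of weight at most $\gamma n$.

If $tW\not\subseteq W$, each phase in \eqref{eq_coset} vanishes at $0$ and is not additive, so it is not constant. Only finitely many phases can occur. Each factor thus has absolute value at most $1-c$, with $c>0$ independent of $\gamma$, and $|F_W|\le e^{\gamma'n}(1-c)^n=o(1)$.

If $tW\subseteq W$, there is a deterministic $b\in(V/W)^n$ with $f_j=-\langle b_j,\cdot\rangle$ on $W$, and $b=0$ if and only if $W$ is admissible. The product in \eqref{eq_coset} is then the indicator of $vA-tv=b$. The class $v=0$ contributes $\mathbf 1_{b=0}$, and Theorem \ref{thm_sparse} with $M=V/W$ bounds the rest.
\end{proof}

Lemma \ref{lem_count} and Propositions \ref{prop_far} and \ref{prop_near} show that $\bE(\#\Hom_R(X(A),G)\mid\mc F)\to\sum_{H\le G}\mu(H)$ in probability. M\"obius inversion over the submodules of $G$ gives Theorem \ref{thm_moment}.

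\section{Error term of the moments}\label{Sec4}

In this section $\lambda$ is a root of $\overline P$ and $k:=\F_p(\lambda)$. Matrices acting on $k^n$ are reduced modulo $p$.

\subsection{Some lemmas}\label{Sub41}
Let $C$ be any $\eps$-symmetric $n\times n$ matrix over $\F_p$. For $U\subseteq[n]$, put
$$\mc K(U):=\{v\in k^n:vC=\lambda v,\ \supp v\subseteq U\},\qquad Z(U):=\bigcup_{v\in\mc K(U)}\supp v.$$
For $S\subseteq[n]$, an \emph{$S$-relation} is a nonzero vector obtained from an element of $\mc K([n])$ by setting its coordinates in $S$ to zero.

Let $\mc L_C(S)$ be the space of all $z=(u,y)\in k^n\times k^n=(k^2)^n$ that agree outside $S$ with $(v,vC)$ for some $v\in k^n$. Call $z=(u,y)$ \emph{realizable} if $u|_JB=y|_J$ for some $\eps$-symmetric matrix $B$ over $\F_p$ indexed by $J=\supp z$.

\begin{lem}\label{lem_real}
Any family of pairwise disjoint nonzero elements of $\mc L_C(S)$ has at most $6|S|$ members that are not realizable. In particular, there are at most $6|S|$ pairwise disjoint $S$-relations of weight less than $\kappa$.
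\end{lem}

\begin{proof}
Let the elements be $z_i$, with supports $J_i$. Put $\Lambda_i:=\{\Tr_{k/\F_p}(az_i):a\in k\}$ and $\Lambda:=\bigoplus_i\Lambda_i$. The subspace $\Lambda_0:=\Lambda\cap\{(v,vC):v\in\F_p^n\}$ has codimension at most $2|S|$ in $\Lambda$. It contains no nonzero vector $(0,y)$, so at most $2|S|$ of the $\Lambda_i$ contain one.

The bilinear form $y\cdot u'-\eps\,u\cdot y'$ vanishes on $\Lambda_0$, so it has rank at most $4|S|$ on $\Lambda$. The $\Lambda_i$ are mutually orthogonal, so the form is nonzero on at most $4|S|$ of them.

Each remaining $\Lambda_i$ is the graph of a linear map $\phi:E\to\F_p^{J_i}$, defined on a subspace $E\subseteq\F_p^{J_i}$, with $\phi(u)\cdot u'=\eps\,u\cdot\phi(u')$. Choose a complement $E'$ of $E$. Define a bilinear form on $\F_p^{J_i}$ by
$$\beta(u,w)=\phi(u)\cdot w,\qquad \beta(w,u)=\eps\,\phi(u)\cdot w\qquad(u\in E),$$
and $\beta(E',E')=0$. Its matrix $B$ is $\eps$-symmetric and satisfies $uB=\phi(u)$ on $E$. By nondegeneracy of the trace, $B$ realizes $z_i$.

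Finally, if $u$ is an $S$-relation, then $(u,\lambda u)\in\mc L_C(S)$. By the definition of $\kappa$, this pair is not realizable when $|u|<\kappa$.
\end{proof}

\begin{lem}\label{lem_closure}
Every $S\subseteq[n]$ lies in a set $\overline S$ of size at most $(6\kappa)^\kappa|S|$ that contains the support of every $S$-relation of weight less than $\kappa$.
\end{lem}

\begin{proof}
Put $S_0=S$. Obtain $S_{r+1}$ from $S_r$ by adding the supports of a maximal disjoint family of $S_r$-relations of weight less than $\kappa$. Lemma \ref{lem_real} gives $|S_{r+1}|\le6\kappa|S_r|$. If an eigenvector has between $1$ and $\kappa-1$ nonzero coordinates outside $S_r$, then by maximality it has fewer outside $S_{r+1}$. So we may take $\overline S=S_\kappa$.
\end{proof}

We use the following form of the Erd\H{o}s--Ko--Rado theorem \cite{Fri08}. Let $\mc U$ be a family of subsets of a finite set $J$ such that $|U\cap U'|\ge s$ for all $U,U'\in\mc U$. If $\theta<1/(s+1)$, then $\bP(J_\theta\in\mc U)\le\theta^s$.

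\begin{lem}\label{lem_frag}
Let $I\subseteq[n]$ and $s\ge1$, and let $S=I_\rho$ and $U=I_\delta$ be independent, with $\delta/\rho<1/(s+1)$. For each $i$, the following event has probability at most $(\delta/\rho)^s$: we have $i\in Z(U)\setminus S$, but no $S$-relation $u$ with $|u|<s$ and $u_i\ne0$ is supported in $U$.
\end{lem}

\begin{proof}
Condition on $J=S\cup U$. Then $U$ is distributed as $J_\theta$ with $\theta\le\delta/\rho$. Let $\mc A:=\{U'\subseteq J:i\in Z(U')\}$. Let $\mc U$ consist of the members of $\mc A$ that meet every member of $\mc A$ in at least $s$ points. By the theorem just quoted, $U\in\mc U$ has probability at most $\theta^s$.

Suppose that the event holds and that $U'\in\mc A$. Take $v\in\mc K(U')$ with $v_i\neq0$ and set its coordinates in $S$ to zero. The result is an $S$-relation that is nonzero at $i$ and is supported in $U\cap U'$. Hence $|U\cap U'|\ge s$, and so $U\in\mc U$.
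\end{proof}

\begin{prop}\label{prop_crude}
For all $I\subseteq[n]$ and $\delta\in[0,1]$, we have $\bE\dim\mc K(I_\delta)=O(|I|\delta^\kappa)$, with a constant depending only on $\kappa$.
\end{prop}

\begin{proof}
Put $\rho:=\frac12(6\kappa)^{-\kappa}$. We may assume that $\delta/\rho<1/(\kappa+1)$. Choose a nonempty $I$ maximizing $\phi:=\bE\dim\mc K(I_\delta)/|I|$, and let $S=I_\rho$ and $U=I_\delta$ be independent. Projection to the coordinates outside $\overline S$ gives
$$\dim\mc K(U)\le|Z(U)\setminus\overline S|+\dim\mc K(U\cap\overline S).$$
Take expectations, and apply Lemma \ref{lem_closure} and Lemma \ref{lem_frag} with $s=\kappa$. We obtain
$$\phi|I|\le|I|(\delta/\rho)^\kappa+\phi\,\bE|\overline S|\le|I|(\delta/\rho)^\kappa+\phi|I|/2.$$
Thus $\phi\le2(\delta/\rho)^\kappa$.
\end{proof}

An \emph{$\ell$-sunflower} is a family of vectors $c+a_1,\dots,c+a_\ell$ in which the \emph{core} $c$ and the \emph{petals} $a_1,\dots,a_\ell$ are nonzero and pairwise disjoint.

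\begin{lem}\label{lem_sun}
Suppose that a set of vectors of weight at most $\kappa$ in $k^n$ or $(k^2)^n$ contains no $\ell$-sunflower. Then each coordinate lies in the support of $O(\ell^\kappa)$ of its members.
\end{lem}

\begin{proof}
By \cite{ERa60}, any family of more than $s!(r-1)^s$ sets of size $s$ contains $r$ sets whose pairwise intersections all coincide. Apply this with $r=|k|^{2\kappa}\ell$ to the supports of a given size $s\le\kappa$ that contain the coordinate. Each support carries $O(1)$ vectors. Among $r$ vectors with supports as above, some $\ell$ agree on the common intersection and form a sunflower.
\end{proof}

\subsection{Eigenvectors on a random forest}\label{Sub42}
Fix a forest on $[n]$ whose components have at most $\kappa$ vertices, with $\Theta(n)$ components isomorphic to each tree on at most $\kappa$ vertices. Let $\Phi$ be a uniformly random relabelling of it. We apply Section \ref{Sub41} to $C=D+N_\Phi$.

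Put $\rho:=n^{-1/(4\kappa^2(\kappa+1))}$, and let $S=[n]_\rho$ be independent of $\Phi$. Call an $S$-relation \emph{overloaded} if it has weight $\kappa$ and its support is a union of components of $\Phi$ with more than $\nu$ edges in total.

\begin{lem}\label{lem_over}
Whp every family of pairwise disjoint overloaded $S$-relations has $O(\rho n)$ members.
\end{lem}

\begin{proof}
Condition on $S$, with $|S|\le2\rho n$, and on the components of $\Phi$ that meet $S$. Let $S_1$ be the union of these components. The rest of $\Phi$ is still uniformly labelled. If $u$ is overloaded and comes from the eigenvector $v$, then
$$z(u):=(u,\lambda u-uN_\Phi)$$
agrees with $(v,vD)$ outside $S_1$. It has the same support as $u$, and this support avoids $S_1$. So $z(u)$ lies in the set $\mc Z_0$ of nonzero elements of $\mc L_D(S_1)$ of weight at most $\kappa$. Note that $\mc Z_0$ is now deterministic.

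Put $\ell:=\lceil\rho^{-\kappa-1}\rceil$, and define $\mc Z_{r+1}$ from $\mc Z_r$ as follows. Suppose that $z\in\mc Z_r$ can be written as $c+a$, where $c$ and $a$ are nonzero and disjoint and $c$ is the core of some $\ell$-sunflower in $\mc Z_r$. Then choose one such expression and put $c$ and $a$ in $\mc Z_{r+1}$. Otherwise call $z$ an \emph{atom}. Weights decrease at each step, so $\mc Z_\kappa$ is empty and every element of $\mc Z_0$ is a sum of disjoint atoms. The atoms in $\mc Z_r$ contain no $\ell$-sunflower. By Lemma \ref{lem_sun}, each coordinate lies in the support of $O(\ell^\kappa)$ atoms.

Fix one sunflower for each core used at each step, which gives $O(n^\kappa)$ sunflowers. The probability that a fresh copy of $[n]_\rho$ contains the support of no petal of a given one is at most $e^{-\ell\rho^\kappa}\le e^{-1/\rho}$. So there is a set $S_2\supseteq S_1$ of size $O(\rho n)$ that contains the support of a petal of each. Vectors supported in $S_2$ belong to $\mc L_D(S_2)$. Induction on $r$ now gives $\mc Z_r\subseteq\mc L_D(S_2)$. By Lemma \ref{lem_real}, any disjoint family of atoms has $O(\rho n)$ members that are not realizable.

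Call two vertices, possibly equal, \emph{linked} if they lie in the support of a common atom. A \emph{short circuit} is a sequence of $j$ distinct edges $a_1b_1,\dots,a_jb_j$ of $\Phi$ outside $S_1$, with $1\le j\le\kappa$, such that $b_i$ is linked to $a_{i+1}$ for all $i$ modulo $j$. There are $O(n\ell^\kappa)$ linked pairs. Since $\Phi$ is a uniformly labelled forest of bounded degree outside $S_1$, it contains $j$ given edges there with probability $O(n^{-j})$. The expected number of short circuits is therefore $O(\ell^{\kappa^2})=O(n^{1/4})$, and whp there are at most $\rho n$.

It remains to show that each overloaded $u$ has a short circuit in its support or a non-realizable atom in the decomposition of $z(u)$. Suppose that it has neither. Let $B_0$ be the direct sum of matrices realizing the atoms, and let $B$ be the sum of $B_0$ and the restriction of $N_\Phi$ to $\supp u$. Then $B$ is $\eps$-symmetric of size $\kappa$, and $uB=\lambda u$. After the support of each atom is contracted, the edges of $\Phi$ in $\supp u$ form a multigraph with no loops, parallel edges or cycles. Each of these edges is thus a bridge in the graph of $B$. There are more than $\nu$ of them, contrary to the definition of $\nu$.
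\end{proof}

For small $x>0$, \emph{retain} each component of $\Phi$ with $s$ vertices independently with probability $T^{s-1}x^s$. Let $U(x)$ be the union of the retained components.

\begin{prop}\label{prop_forest}
If $nT^\nu x^\kappa\to0$, then whp $\mc K(U(x))=0$.
\end{prop}

\begin{proof}
We first define an exceptional set $\Sigma$ depending only on $\Phi$ and $S$. Consider the $(6\kappa+1)$-sunflowers formed by $S$-relations of weight at most $\kappa$. Choose a maximal family of them with disjoint total supports, say with $h$ members. If their cores are added to $S$, their petals become disjoint relations of weight less than $\kappa$. Lemma \ref{lem_real} gives $(6\kappa+1)h\le6(|S|+\kappa h)$, so $h\le6|S|$.

Let $S'$ be the union of $S$, the supports of these sunflowers, and the supports of a maximal disjoint family of overloaded $S$-relations. Put $\Sigma:=\overline{S'}$. By Lemmas \ref{lem_closure} and \ref{lem_over}, whp $|\Sigma|=O(\rho n)$.

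Let $\mc B$ be the set of $S$-relations of weight at most $\kappa$ that are not supported in $\Sigma$. By Lemma \ref{lem_closure} applied to $S'$, every member of $\mc B$ has weight exactly $\kappa$ and avoids $S'$. By maximality, $\mc B$ contains no overloaded relation and no $(6\kappa+1)$-sunflower. Each coordinate thus lies in the support of $O(1)$ members of $\mc B$, and $|\mc B|=O(n)$.

Put $\delta:=Tx\le n^{-1/\kappa+o(1)}$, and let $U'=[n]_\delta$ be independent of $\Phi$ and $S$. We obtain $U=U(x)$ by retaining each component contained in $U'$ with probability $1/T$. If the support of $u\in\mc B$ is a union of components, then it lies in $U$ with probability at most $T^\nu x^\kappa$. Otherwise the components meeting it have more than $\kappa$ vertices in total, and the probability is at most $\delta^{\kappa+1}$. So whp no member of $\mc B$ is supported in $U$.

Let $\mc E_i(U)$ be the event that $i\in Z(U)\setminus\Sigma$ and that no $u\in\mc B$ with $u_i\ne0$ is supported in $U$. Given $\Phi$, $S$ and $U$, each vertex outside $U$ lies in $U'$ with probability $O(\delta)$. The members of $\mc B$ that are nonzero at $i$ involve $O(1)$ vertices. Hence, for large $n$,
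$$\bP(\mc E_i(U))\le2\,\bP(\mc E_i(U'))\le2(\delta/\rho)^{\kappa+1}=o(1/n),$$
where the second inequality is Lemma \ref{lem_frag} with $s=\kappa+1$. Consequently whp $Z(U)\subseteq\Sigma$, and then $\mc K(U)\subseteq\mc K(U'\cap\Sigma)$. Given $\Phi$ and $S$ with $|\Sigma|=O(\rho n)$, Proposition \ref{prop_crude} shows that the last space has expected dimension $O(\rho n\delta^\kappa)=o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_sparse}: vertices of large degree}
We return to $A=D+N_\Gamma$. A \emph{solution} is a vector $v\in M^n$ with $vA-tv=b$.

\begin{prop}\label{prop_heavy}
Let $\mc N$ be the number of nonzero vectors obtained from solutions of weight at most $\gamma n$ by setting the coordinates in $Y$ to zero. If $\gamma$ is sufficiently small in terms of $|M|$, then $\bE(\mathbf 1_{\mc R}\mc N)\to0$. This remains true if every edge is marked.
\end{prop}

\begin{proof}
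The marking probability plays no role in the argument. First fix $v$ of weight $h\le n/2$, and choose $h':=\min\{h,\lfloor1/(2\alpha)\rfloor\}$ vertices in its support. A vertex $j\notin\supp v$ has no neighbor among them with probability at least $1/2$, and exactly one with probability at least $h'\alpha/2$. Given all other edges, these two events yield different values of $(vA)_j$. So the $j$-th equation holds with probability at most $1-h'\alpha/2$, independently for different $j\notin\supp v$. Thus $v$ is a solution with probability at most $e^{-hT/4}+e^{-n/16}$. Since $\zeta<1/(4\kappa)$, for small $\gamma$ we have
$$\sum_{n^{1-\zeta}\le h\le\gamma n}\binom nh|M|^h\big(e^{-hT/4}+e^{-n/16}\big)=o(1).$$

Now fix $u\in M^n$ with support $J$ of size $h$, where $1\le h<n^{1-\zeta}$. Let $\mc E_u$ be the event that $\mc R$ holds, that $J\cap Y=\emptyset$, and that $u+w$ is a solution for some $w$ supported in $Y$. It suffices to prove that $\bP(\mc E_u)\le e^hn^{-2h}$, since there are at most $(n|M|)^h$ such $u$.

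Expose the edges and marks inside $J^c$. Let $Y'$ be the set of vertices of $J^c$ with at most $\Delta$ exposed marked edges. On $\mc E_u$ we have $Y\subseteq Y'$ and $|Y'|\le n^{1-\zeta}+h\log^2n$, so we may assume this bound on $|Y'|$. The group
$$\Lambda:=\{(wA-tw)|_{J^c}:\supp w\subseteq Y'\}$$
is determined by the exposed edges. There is a set $I\subseteq J^c$ with $|I|\le\log_2|\Lambda|=O(n^{1-\zeta}\log^2n)$ such that $\Lambda$ projects injectively to $M^I$: choose coordinates one at a time, each at least halving the kernel. On $\mc E_u$, the vector $y:=(uN_\Gamma)|_{J^c}$ lies in a prescribed coset of $\Lambda$. Its coordinates in $I$ therefore prescribe all the others.

Let $d_0$ count the edges with one end in $J$ and the other in $J\cup I$. For $j\notin J\cup I$, let $d_j$ count the edges from $j$ to $J$. Put $\theta:=n^{\zeta/3}$ and $\sigma:=\theta\alpha h=o(1)$. Then
$$\bE\,\theta^{d_0}\le\exp(\theta\alpha h(h+|I|))=e^{o(h)}.$$
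If $y_j=0$ then $d_j\ne1$, and if $y_j\ne0$ then $d_j\ne0$. As $\bE(\theta^{d_j}\mathbf 1_{d_j=r})\le\sigma^r/r!$, we get $\bE(\theta^{d_j}\mathbf 1_{y_j=a})\le1+\sigma^2$ for every $a\in M$. Also $n\sigma^2\le hT^2n^{-\zeta/3}=o(h)$. Exposing first the edges counted by $d_0$, we conclude that
$$\bE\big(\theta^{d_0+\sum_jd_j}\mathbf 1_{\mc E_u}\big)\le e^h$$
for large $n$. On $\mc E_u$ every vertex of $J$ has degree greater than $\Delta$, so the exponent is at least $\Delta h/2$. Since $\theta^{\Delta/2}=n^2$, the bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm_sparse}: vertices of small degree}
In the next two statements $M=k$, with $t$ acting as $\lambda$, and $b\in k^n$ is deterministic. Let $L$ be the set of vertices of degree at most $\Delta$ in $\Gamma$. Then $L\subseteq Y$ and $\bE|L|=n^{1-1/\kappa+o(1)}$.

\begin{lem}\label{lem_comp}
Whp the support of every solution supported in $L$ is a union of components of $\Gamma$.
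\end{lem}

\begin{proof}
Let $e_j$ denote the standard basis vectors. Put
$$\mc K_j:=\{v\in k^n:\supp v\subseteq L\setminus\{j\},\ v(A-\lambda)\in kb+ke_j\},$$
and let $Z_j$ be the union of the supports of its elements. We first show that whp
\begin{equation}\label{eq_Zj}
|Z_j|\le n^{1/(2\kappa)}\quad\text{for all }j.
\end{equation}

Expose the marked edges and the edges inside $Y$, and assume $\mc R$. Each $i\in Y$ lies in $n-o(n)$ unexposed pairs, and these sets of pairs are disjoint for different $i$. Let $U$ be the set of $i\in Y$ for which at most $\Delta$ of these pairs are edges. Then $L\subseteq U$. The events $i\in U$ are independent, with probabilities at most some $\delta=n^{-(1-\eta)/\kappa+o(1)}$.

We can sample a matrix $C$ from the law of $A$ conditioned on $U=Y$, sample $U$ independently, and give $A$ the rows of $C$ indexed by $U$. We can also arrange that $U\subseteq U_1\subseteq U_2$, where $U_2=[n]_{2\delta}$ and $U_1=(U_2)_{1/2}$ are independent of $C$. By Proposition \ref{prop_crude} applied to $C$, the space $\mc K(U_2)$ has expected dimension at most $n^{\eta+o(1)}$. Whp its dimension is at most $n^{2\eta}$, and then each of the $n$ spaces
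$$\{v:\supp v\subseteq U_2,\ v(C-\lambda)\in kb+ke_j\}\supseteq\mc K_j$$
has dimension at most $n^{2\eta}+2$. A vector of weight at least $n^{3\eta}$ in one of them is supported in $U_1$ with probability at most $2^{-n^{3\eta}}$. By a union bound, whp all vectors in all the $\mc K_j$ have weight less than $n^{3\eta}$. Hence $|Z_j|\le(n^{2\eta}+2)n^{3\eta}\le n^{6\eta}$, which is \eqref{eq_Zj}.

Call $(i,j)$ \emph{bad} if $ij$ is an edge, $|Z_j|\le n^{1/(2\kappa)}$, and some solution $v$ supported in $L$ has $v_i\ne0$ and $v_j=0$. Delete the edge $ij$ of a bad pair. This preserves $L\setminus\{j\}$ and changes the rows indexed by that set only in column $j$. So it preserves $\mc K_j$ and $Z_j$. It changes $v(A-\lambda)$ by a nonzero multiple of $e_j$.

In the new graph, therefore, $i\in Z_j$ and $|Z_j|\le n^{1/(2\kappa)}$, and $e_j$ lies in the span of $b$ and the rows of $A-\lambda$ indexed by $L$. In any graph at most $(|L|+1)n^{1/(2\kappa)}$ pairs $(i,j)$ have these three properties. Adding an edge multiplies the probability of a graph by $\alpha/(1-\alpha)$. The expected number of bad pairs is thus at most
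$$2\alpha\,n^{1/(2\kappa)}(\bE|L|+1)=n^{-1/(2\kappa)+o(1)}.$$
Together with \eqref{eq_Zj}, this proves the lemma.
\end{proof}

\begin{prop}\label{prop_light}
Whp no nonzero solution is supported in $L$.
\end{prop}

\begin{proof}
The expected number of connected sets of $\kappa+1$ vertices in $L$ is at most
$$n^{\kappa+1}\alpha^\kappa\,n^{-(\kappa+1)/\kappa+o(1)}=o(1).$$
The expected number of components with $s\le\kappa$ vertices that contain a cycle is $O(T^se^{-sT})=o(1)$. By Lemma \ref{lem_comp}, it suffices to exclude solutions supported on the tree components of $\Gamma$ with at most $\kappa$ vertices. We call these the \emph{small trees}.

By \eqref{eq_T}, we can choose $x_1,x_2$ with $e^{-T}=o(x_1)$, $x_1=o(x_2)$ and $nT^\nu x_2^\kappa\to0$. Take $\Phi$ and $C=D+N_\Phi$ as in Section \ref{Sub42}, with $U(x_1)\subseteq U(x_2)$. By Proposition \ref{prop_forest}, whp the equation $v(C-\lambda)=b$ has at most one solution supported in $U(x_2)$. If this solution is nonzero, it is supported in $U(x_1)$ with conditional probability at most $x_1/x_2$. So whp this equation has no nonzero solution supported in $U(x_1)$.

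It remains to couple $\Gamma$ with $(\Phi,U(x_1))$ so that whp every small tree is a retained component of $\Phi$. The rows of $A$ and $C$ indexed by the small trees then agree.

For a tree $\tau$ with $s\le\kappa$ vertices, let $n_\tau$ count the components of $\Gamma$ isomorphic to $\tau$, and let $n'_\tau$ count the retained components isomorphic to $\tau$. Then $\bE n_\tau=O(nT^{s-1}e^{-sT})$, while $n'_\tau$ is binomial with mean $\Theta(nT^{s-1}x_1^s)$. Sample the vector $(n_\tau)$ independently of $(\Phi,U(x_1))$. We have
$$\bP(n_\tau>n'_\tau)\le\bE n_\tau\cdot\bE\frac1{n'_\tau+1}\le\frac{\bE n_\tau}{\bE n'_\tau}=o(1).$$
When $n_\tau\le n'_\tau$ for all $\tau$, select $n_\tau$ retained components of each type uniformly at random. Given all the counts, the law of the selected forest is invariant under permutations of $[n]$. It is therefore uniform among labelled forests with component counts $(n_\tau)$. This is also the law of the small trees of $\Gamma$ given $(n_\tau)$, which yields the coupling.
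\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sparse}]
Let $M$ be any finite $R$-module. We claim that whp no nonzero solution is supported in $Y$.

Given such a solution $v$, let $M'$ be the submodule generated by its coordinates, so that $b\in(M')^n$. Choose a surjection $\phi$ from $M'$ onto a simple module, which is a field $k=\F_p(\lambda)$ as above. Then $\phi(v)$ is a nonzero solution over $k$ with right-hand side $\phi(b)$. There are $O(1)$ pairs $(M',\phi)$, so it suffices to prove the claim for $M=k$.

Whp $|Y|=o(n)$. When every edge is marked, the set $Y$ is replaced by $L$, and the corresponding event $\mc R$ still holds whp. Proposition \ref{prop_heavy} thus shows that whp every solution of weight at most $\gamma n$ is supported in $L$. Proposition \ref{prop_light} now gives the claim.

Let $\mc E$ be the event that $\mc R$ holds and that no nonzero $v\in M^n$ supported in $Y$ satisfies $vA-tv\in\{0,b\}$. Then $\mc E\in\mc F$, and $\mc E$ holds whp by the claim for $b$ and for $0$. On $\mc E$, setting the coordinates in $Y$ to zero is injective on solutions and sends nonzero solutions to nonzero vectors. By Proposition \ref{prop_heavy},
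$$\bE\big(\mathbf 1_{\mc E}\,\#\{v:0<|v|\le\gamma n,\ vA-tv=b\}\big)\le\bE(\mathbf 1_{\mc R}\mc N)\to0.$$
The theorem follows from Markov's inequality.
\end{proof}

\section{Sharpness of the threshold}\label{Sec5}

We now prove (i)$\Rightarrow$(ii). As in \cite{Lee25}, \cite{JLY26} and \cite{She26a}, we produce a corank whose tail is too heavy. Shen's example consists of copies of one block, some of which escape the perturbation. Here we cut the block along its bridges and let the random edges reassemble it. Each bridge gains a factor of order $\log n$.

\begin{prop}\label{prop_example}
Fix $c\in\mathbb R$ and let $\kappa n\alpha=\log n+\nu\log\log n+c$. There are a root $\lambda$ of $\overline P$ and, for large $n$, $\alpha$-balanced matrices $A(n)\in\MM_n(\Z_p)$ such that for every $j\ge0$,
$$\liminf_{n\to\infty}\bP\big(\dim_{\F_p(\lambda)}\ker(A(n)-\lambda)\ge j\big)\ge\frac{e^{-\omega}\omega^{j+1}}{(j+1)!},\qquad\omega:=\kappa^{-2\nu-1}e^{-c}.$$
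\end{prop}

\begin{proof}
Choose an $\eps$-symmetric matrix $B$ of size $\kappa$ with $\nu$ bridges that has a root $\lambda$ of $\overline P$ as an eigenvalue. Its graph is connected, by the minimality of $\kappa$. Let $B^\circ$ be obtained by setting the entries of the bridges to zero. The graph of $B^\circ$ has $\nu+1$ components, which we call \emph{pieces}.

Let $D_0$ be the $n\times n$ direct sum of $\lfloor n/\kappa\rfloor$ copies of $B^\circ$ and a zero block. Every index outside the zero block has a \emph{type} in $[\kappa]$. For $i<j$, let $c_{ij}\in\Z_p^\times$ be a lift of $B_{ab}$ if $i$ and $j$ have types $a$ and $b$ that form a bridge, and let $c_{ij}=1$ otherwise. Put $c_{ji}=\eps c_{ij}$.

Unless $p=2$ and $\eps=-1$, let $D\in\MM_n(\Z_p)$ be a lift of $D_0$. In the remaining case, let $w\in\F_2^n$ be the diagonal of $D_0$. Then $D_0+w^\top w$ is alternating, and we let $D\in\MM_n(\Z_2)$ be a lift of it. Put $A(n)=D+N_\Gamma$ with $\Gamma\sim G(n,\alpha)$. If $\eps=1$, also add independent Bernoulli variables of mean $\alpha$ to the diagonal. This matrix is $\alpha$-balanced.

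An \emph{assembly} is a set $J\subseteq[n]$ consisting of one copy of each piece. There are $\lfloor n/\kappa\rfloor^{\nu+1}$ assemblies. Call $J$ \emph{intact} if the edges of $\Gamma$ meeting $J$ are exactly the $\nu$ pairs in $J$ that correspond to bridges, and the diagonal is unperturbed on $J$. An intact assembly is a component of the union of $\Gamma$ and the graph of $D_0$. So distinct intact assemblies are disjoint.

For fixed $r$, any $r$ disjoint assemblies are all intact with probability $\alpha^{r\nu}(1-\alpha)^{r\kappa n+O(1)}$. The $r$-th factorial moment of the number $\mc I$ of intact assemblies is therefore
$$(1+o(1))\big((n/\kappa)^{\nu+1}\alpha^\nu e^{-\kappa n\alpha}\big)^r\to\omega^r.$$
Thus $\mc I$ converges in law to a Poisson variable with mean $\omega$.

Modulo $p$, the matrix $A(n)-D+D_0$ has $\mc I$ direct summands equal to $B$, up to the order of the indices. It differs from $A(n)$ by a matrix of rank at most one. So the corank of $A(n)-\lambda$ is at least $\mc I-1$.
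\end{proof}

Suppose that (ii) fails. Then, for some $c$, the number $\alpha$ in Proposition \ref{prop_example} is at least $\alpha_n$ for infinitely many $n$. Use the matrices of the proposition for these $n$, when $n$ is large, and Haar random matrices otherwise. This sequence is $\alpha_n$-balanced. By \eqref{eq_tail}, the probability of corank at least $j$ in the Haar model has upper limit at most $4p^{-j(j-1)/2}$. For large $j$ this is smaller than the bound in Proposition \ref{prop_example}. The corank is a function of the module $\cok(P(A(n)))\otimes\F_p$, so the sequence is not $P$-universal. This completes the proof of Theorem \ref{main}.

\section{The values of $\kappa$ and $\nu$}\label{Sec6}

We use two standard facts about a nondegenerate symmetric bilinear form over $\F_p$. For odd $p$, it has an orthonormal basis if and only if its determinant is a square. For $p=2$, it has one if it is not alternating.

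\begin{proof}[Proof of Proposition \ref{prop_values}]
(a) It suffices to treat $\overline P=\pi$. Suppose that $\eps=1$ or $p=2$. Then $\tilde\pi=\pi$, and clearly $\kappa\ge\deg\pi$. Multiplication by $t$ on $k_\pi$ is self-adjoint for the form $\Tr(axy)$, for every $a\in k_\pi^\times$. For odd $p$, surjectivity of the norm lets us choose $a$ so that the determinant is a square. For $p=2$, the form with $a=1$ is not alternating. In an orthonormal basis, $t$ acts by a symmetric matrix of size $\deg\pi$.

Suppose that $\eps=-1$ and $p$ is odd. The case $\pi=t$ is trivial. Otherwise $\tilde\pi$ is an even squarefree polynomial with $\tilde\pi(0)\ne0$. If $B^\top=-B$ and $\det\pi(B)=0$, then $\tilde\pi$ divides the characteristic polynomial of $B$. If moreover $B$ has size $\deg\tilde\pi$, then $\tilde\pi(0)=\det B$ is the square of the Pfaffian. Hence $\kappa\ge\kappa(\pi)$.

Conversely, give $\F_p[t]/(\tilde\pi)$ the nondegenerate symmetric form $(x,y):=\Tr(x(t)y(-t))$, for which $t$ is skew-adjoint. The form $(tx,y)$ is alternating and nondegenerate, so its determinant is a square. Thus the determinant of $(\cdot,\cdot)$ equals $\tilde\pi(0)$ up to squares. If it is a square, take an orthonormal basis. If not, first add an orthogonal line of non-square norm on which $t$ acts as zero. In both cases $t$ acts by a skew-symmetric matrix of size $\kappa(\pi)$.

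(b) Choose an irreducible factor $\pi$ of $\overline P$ of degree $d=\kappa$. We may assume $d\ge2$. For $p=2$, Mesirov and Sweet \cite{MS87} proved that there are polynomials $f_0=1,f_1,\dots,f_d=\pi$ with $\deg f_i=i$ and $f_i\equiv f_{i-2}\pmod{f_{i-1}}$. Then $f_i=(t+a_i)f_{i-1}+f_{i-2}$ for some $a_i\in\F_2$, with $f_{-1}=0$. So $\pi$ is the characteristic polynomial of a symmetric matrix whose graph is a path.

For odd $p$ and $\eps=1$, take distinct $a_1,\dots,a_{d-1}\in\F_p$ and put $f:=\prod(t-a_i)$. Consider a symmetric matrix whose graph is a star, with diagonal entry $a_0$ at the center, diagonal entries $a_i$ at the leaves, and edge entries $b_i$. Its characteristic polynomial is
$$f(t)\Big(t-a_0-\sum_i\frac{b_i^2}{t-a_i}\Big).$$
By partial fractions, this can be made equal to $\pi$ if every $-\pi(a_i)f'(a_i)$ is a square. Count such tuples by expanding $\prod_i\frac12\big(1+\psi(-\pi(a_i)f'(a_i))\big)$, where $\psi$ is the quadratic character. In each nonconstant term, the argument of $\psi$, as a polynomial in some $a_i$, is $\pi(a_i)$ times a constant and linear factors. Weil's bound makes the sum over this variable $O_d(\sqrt p)$. The count is $2^{1-d}p^{d-1}+O_d(p^{d-3/2})$, which is positive for large $p$.

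(c) The polynomial $s^2+2s+2$ is irreducible over $\F_3$, and its roots have non-square norm $2$. So $\overline P$ is irreducible, and $\kappa=5$ by (a). A skew-symmetric matrix $B$ of size $5$ with $\det\overline P(B)=0$ has characteristic polynomial $t^5+2t^3+2t$. The coefficient of $t^3$ is $\sum_{i<j}B_{ij}^2$, which is the number of edges modulo $3$. The graph is connected and cannot have four edges. It therefore contains a cycle and has at most two bridges. A triangle with two pendant edges at one vertex attains this, since it has five edges and exactly two nonzero principal $4\times4$ Pfaffians.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_CL}]
Take $P=t-1$ and $\eps=-1$, so that $\tilde\pi=t^2-1$. If $p\equiv1\pmod4$, then $\kappa=2$, and a single edge with entry $\sqrt{-1}$ gives $\nu=1$. If $p\equiv3\pmod4$, then $\kappa=3$, and a path with entries $a,b$ satisfying $a^2+b^2=-1$ gives $\nu=2$.

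If $t$ acts on $G$ as the identity, then $\mu(G)=1$, because a symmetric form with $\beta(g,g)=0$ vanishes when $p$ is odd. These are the moments of the Cohen--Lenstra distribution, and they determine it modulo each power of $p$ \cite[Section 3]{Woo19}. So the Haar model has this limit. It is a probability measure on finite groups, so the formula in the corollary is equivalent to $P$-universality. Theorem \ref{main} finishes the proof.
\end{proof}

\end{document}
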